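# What can random-like nets compute: A universal construction, with implications for reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Liang and Ma explain why a deep ReLU net can be run backwards through the *random-like nets hypothesis*: trained weights behave like random numbers. They test the hypothesis one layer at a time. This paper asks what such evidence, or evidence about any $s$ layers at once, can imply about the net.

Given any two ReLU nets $f$ and $g$, and any $s\ge2$, we construct a random net without biases that has three properties. (i) Any $s$ of its layers are **exactly** independent standard Gaussian matrices. (ii) With high probability it computes $f$ when run forwards and $g$ when run backwards with transposed weights, to any prescribed accuracy on all inputs. (iii) The depth grows by a factor $s+1$, and the width is polynomial in $s$, the sizes of $f$ and $g$, and the inverse accuracy. A second construction tolerates dropout and has nearly linear width for fixed $s$.

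Thus one classifier has two implementations that no test on $s$ layers can tell from noise, such that one labels its own synthetic samples correctly and the other mislabels them. For two-layer classifiers we also determine the least depth that allows polynomial width: it is $s+2$.

## 1 Introduction

A feedforward net can be turned into a generator by transposing its matrices and running it from the top down. Arora, Liang and Ma (2015), henceforth ALM, add dropout to this process and call the result the *shadow distribution*. They prove, for up to three layers, that the feedforward net recovers a sparse top layer from its shadow. The proofs assume independent Gaussian layers. The link to real nets is the random-like nets hypothesis, which ALM support with the weight histogram, singular values and biases of a trained layer.

A trained net computes something useful, so its layers cannot all be independent noise. How close to independent noise can they be? And does a net that comes very close have to be reversible? We have not found these questions in the literature. We study them under a far more demanding standard than any histogram or spectrum.

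**Definition 1.** A random net of fixed shape is *$s$-wise Gaussian* if any $s$ of its weight matrices are independent and have i.i.d. $\mathcal N(0,1)$ entries.

For $s=1$, every statistic of a single layer already has exactly its null distribution. In general, an observer with unlimited computing power who sees $s$ layers learns nothing about the function computed.

We show that every pair of nets $(f,g)$ has an $s$-wise Gaussian *twin* of polynomial size, whose forward pass is $f$ and whose reverse pass is $g$ (Theorem 3.1). Hence Definition 1 restricts neither the classifier, nor the generator, nor the relation between them. When $f$ and $g$ are linear, the twin has any desired depth $L\ge3$, and deleting any one of its layers leaves pure noise (Theorem 2.2).

This does not contradict ALM's theorems, which use the joint independence of all layers as well as sparse codes. It shows that tests on part of a net cannot stand in for those assumptions.

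### 1.1 Related Work and Notation

Gilbert et al. (2017) and Li and Nguyen (2019) extend the theory of tied random weights, and Thamm et al. (2022) refine the layerwise tests. The known reasons for a trained net to remain nearly Gaussian come from wide limits (Jacot et al., 2018; Hron et al., 2022). There the net is a kernel method, and cannot efficiently represent even all two-layer nets (Yehudai and Shamir, 2019).

Random nets become universal after pruning (Malach et al., 2020) or after tuning normalization parameters (Giannou et al., 2023). In those results the function is stored in masks or scales, and the effective layers are not Gaussian. Goldwasser et al. (2022) hide a backdoor in a first layer that is computationally indistinguishable from Gaussian.

Closest in spirit is the rainbow model of Guth et al. (2023), which describes trained layers by learned covariances and rotations that align successive layers. With identity covariances, its Gaussian version reduces to independent layers. Our nets have no learned covariances, masks or biases. Dependence among $s+1$ layers stores everything.

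We borrow several tools. The identity $\frac2nW^Tr(Wx)\approx x$ is ALM's. Splitting a group element into random factors is classical secret sharing, as in Kilian (1988). The ReLU kernel is from Cho and Saul (2009), and its slow decay with depth is used by Hand and Voroninski (2018) and Matzberger and Prochno (2026). We use Gaussian conditioning as in Bolthausen (2014). Alon et al. (2003) turn almost $s$-wise independent bits into exactly $s$-wise independent ones, at a cost exponential in $s$. Here that cost must be kept out of the width.

**Notation:** $r$ is the ReLU, and $\|\cdot\|$ is the Euclidean or spectral norm. A net is a list of matrices $(W_1,\dots,W_L)$, and its width is their largest dimension. Its forward and reverse passes are
$$F(x)=W_L\,r(W_{L-1}\cdots r(W_1x)),\qquad R(h)=W_1^T\,r(W_2^T\cdots r(W_L^Th)).$$
In $F^\rho$ and $R^\rho$, each hidden layer is multiplied by an independent *mask*, a diagonal matrix with i.i.d. Bernoulli$(\rho)$ entries. ALM's shadow of $h$, with sampling ratio $\rho$ throughout, is a positive multiple of $D\,r(R^\rho(h))$ for a further mask $D$.

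A net is *normalized* if each of its matrices has norm at most 1. Biases of a target net can be absorbed into a constant input coordinate. We write $u\approx_\epsilon f$ if $\|u(x)-f(x)\|\le\epsilon\|x\|$ for all $x$. "Gaussian matrix" means i.i.d. $\mathcal N(0,1)$ entries. Throughout, $\epsilon,\delta\in(0,1/2)$, the constants $C,c>0$ are absolute, and $C_\rho$ depends only on $\rho$.

## 2 Single layer construction

We first replace one layer of the target by a *block* of $s+1$ layers. It suffices to treat $d\times d$ matrices: pad with zeros, and afterwards delete the extra inputs and outputs of the block.

**Theorem 2.1** (Informal version of Theorem 2.2). *A ReLU net with at least three layers can compute any linear map forwards and any other linear map backwards, while every proper subset of its layers is exactly Gaussian.*

### 2.1 Why dependent layers can look random

For a tall Gaussian matrix $W$, the net $(W,W^T)$ is 1-wise Gaussian. By ALM's identity it approximates a multiple of the identity map. To hide the dependence from $s$ layers, we spread it over $s+1$ rotations.

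Let $\|A\|\le1$ and $n\ge 2d+1$. Take $n\times d$ isometries $P,Q$ with $Q^TP=A$. For instance, stack $A$, $(I-A^TA)^{1/2}$, $0$ to form $P$, and stack $I,0,0$ to form $Q$. Let $O_1,\dots,O_s$ be independent Haar orthogonal $n\times n$ matrices, and put $O_{s+1}=(O_s\cdots O_1)^T$. Independently let $S_j=(G_j^TG_j)^{1/2}$, where $G_1,\dots,G_{s+1}$ are independent Gaussian matrices with $n$ rows and $d,n,\dots,n,d$ columns. Set
$$W_1=O_1PS_1,\qquad W_j=O_jS_j\ \ (2\le j\le s),\qquad W_{s+1}=S_{s+1}Q^TO_{s+1}.\tag{1}$$

Any $s$ of the $O_j$ are independent and Haar. The polar factors of a Gaussian matrix are independent, and the isometric factor is uniform. So (1) is $s$-wise Gaussian. We will see that the rotations cancel through the ReLUs, leaving a multiple of $A$. However, each layer loses a constant fraction of the signal, so this block needs width exponential in $s$.

For polynomial width we follow the Jacobian of the net at an auxiliary input instead. It retains an $\Omega(s^{-3})$ fraction of the signal. We plant it faintly in the last layer, and plant its reverse analogue in the first. Two difficulties remain: the two plantings interfere, and the resulting independence is only approximate.

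### 2.2 Formal proof of single-layer simulation

**Theorem 2.2** (Two-way simulation). *Let $s\ge2$, and let $A,B\in\mathbb R^{d\times d}$ have norm at most 1. There are an $s$-wise Gaussian net of depth $s+1$ and width $\mathrm{poly}(s,d,1/\epsilon,1/\delta)$, and a number $\alpha>0$, such that with probability at least $1-\delta$,*
$$\alpha F\approx_\epsilon A\qquad\text{and}\qquad\alpha R\approx_\epsilon B.$$
*The shape and $\alpha$ do not depend on $A,B$.*

**Theorem 2.3** (Dropout robustness). *Let $s\ge1$, $\rho\in(0,1]$ and $n\ge C_\rho^s\epsilon^{-2}(d\log(1/\epsilon)+\log(1/\delta))$. For some $\alpha=\alpha(n,s,\rho)>0$, block (1) satisfies $\alpha F^\rho\approx_\epsilon A$ and $\alpha R^\rho\approx_\epsilon A^T$ with probability at least $1-\delta$.*

The depth in Theorem 2.2 cannot be reduced, since at depth $s$ the law of the net is fixed. The condition $s\ge2$ is also needed. A two-layer net has $F(x)-F(-x)=W_2W_1x$ and $R(h)-R(-h)=(W_2W_1)^Th$, which forces $\|A-B^T\|\le2\epsilon$.

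Theorem 2.3 is proved in Appendix B. We now give the construction for Theorem 2.2.

Let $C_0$ be a large absolute constant. Take an integer $N\ge\max(s+5,d,1/\epsilon,1/\delta)$, also larger than a constant depending on $C_0$. Put $n=N^{C_0}$ and $\beta=N^7$.

Let $M$ have $n$ rows, with columns indexed from 0. Write $M^\circ$ for $M$ without column 0. Form $X(M)$ from $\sqrt{2/n}\,M$ by zeroing every row whose 0th entry is nonpositive. The *frame* of $M$ is the isometry $\Phi(M)=X(X^TX)^{-1/2}$, where $X=X(M)$. If $X^TX$ is singular, use a fixed isometry.

Draw independent Gaussian matrices $G,G'\in\mathbb R^{n\times(1+d)}$, $Z,Z'\in\mathbb R^{n\times d}$ and $W_2,\dots,W_s\in\mathbb R^{n\times n}$. Pass one frame up and another down:
$$U_1=\Phi(G),\quad U_j=\Phi(W_jU_{j-1});\qquad U'_s=\Phi(G'),\quad U'_{j-1}=\Phi(W_j^TU'_j).$$
Put $V=U_s^\circ$ and $V'=(U'_1)^\circ$. Define
$$\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad\lambda=(\kappa^{\circ s})'(0),\qquad\vartheta=2^{-s}/\lambda,$$
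where $\kappa^{\circ s}$ is the $s$-fold iterate. Lemma A.2 gives $\vartheta\le7/8$. Hence
$$A_0=\frac{A-\vartheta B^T}{1-\vartheta^2},\qquad B_0=\frac{B-\vartheta A^T}{1-\vartheta^2}$$
have norm at most 8. They satisfy $A_0+\vartheta B_0^T=A$ and $B_0+\vartheta A_0^T=B$, which will cancel the interference. Finally, set
$$Y=Z+\beta VA_0^T,\quad Y'=Z'+\beta V'B_0^T,\quad W_1=\frac{G^\circ+Y'}{\sqrt2},\quad W_{s+1}=\frac{(G'^\circ+Y)^T}{\sqrt2}.\tag{2}$$
Call this law $P_0$.

**Lemma 2.4.** *Let $\alpha=2(2/n)^{s/2}/(\beta\lambda)$. Under $P_0$, both $\alpha F\approx_{1/N}A$ and $\alpha R\approx_{1/N}B$ hold with probability $1-O(N^{-2})$.*

**Lemma 2.5.** *Some $s$-wise Gaussian law $P^*$ is within $O(N^{-2})$ of $P_0$ in total variation.*

*Proof of Theorem 2.2.* Use $P^*$. By the two lemmas, the conclusion fails with probability $O(N^{-2})\le\delta$. ∎

Both lemmas are proved in Appendix A.

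## 3 Full multilayer construction

Let $f:\mathbb R^a\to\mathbb R^b$ and $g:\mathbb R^b\to\mathbb R^a$ be the forward passes of normalized nets $(A_1,\dots,A_\ell)$ and $(B_1,\dots,B_\ell)$ of width at most $d$. For unnormalized targets, accuracy is thus measured relative to the product of the spectral norms.

**Theorem 3.1** (Gaussian twins). *For every $s\ge2$ there are an $s$-wise Gaussian net of depth $(s+1)\ell$ and width $\mathrm{poly}(s,d,\ell,1/\epsilon,1/\delta)$, and a number $\alpha>0$, such that $\alpha F\approx_\epsilon f$ and $\alpha R\approx_\epsilon g$ with probability at least $1-\delta$.*

*Proof.* Pad all hidden layers of both targets to width $d$. Concatenate independent blocks from Theorem 2.2 for the pairs $(A_i,B_{\ell+1-i})$, with accuracy $\epsilon/2\ell$ and failure probability $\delta/\ell$. Any $s$ layers omit a layer from each block, so they are independent and Gaussian. The ReLU is homogeneous and 1-Lipschitz, so the relative error in either direction is at most $(1+\epsilon/2\ell)^\ell-1\le\epsilon$. ∎

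**Theorem 3.2** (Gaussian twins with dropout). *For every $s\ge1$ and $\rho\in(0,1]$ there is an $s$-wise Gaussian net of depth $(s+1)(\ell+2)$ and width $C_\rho^s\,d\,(\ell/\epsilon)^4\,\mathrm{polylog}(d\ell/\epsilon\delta)$ with the following property. For some numbers $\alpha,\alpha'>0$, with probability at least $1-\delta$,*
$$\alpha F\approx_\epsilon f,\qquad\alpha R\approx_\epsilon g,\qquad\alpha'F^\rho\approx_\epsilon f,\qquad\alpha'R^\rho\approx_\epsilon g.$$

The proof is in Appendix B. Since $g$ is arbitrary, the shadow distribution can follow any ReLU generator with nonnegative outputs, up to the final mask. It can also be made systematically wrong.

**Corollary 3.3** (Layer statistics do not decide reversibility). *Let $x_1,\dots,x_b$ be nonnegative inputs forming a matrix of norm at most 1. Suppose that for each $y$, with probability at least $1-\delta$ over a mask $D$, coordinate $y$ of $f(Dx_y)$ exceeds all others by more than $6\epsilon$. Then for every permutation $\pi$ there is a twin of $f$ as in Theorem 3.2 which, for each $y$, gives the shadow of $e_y$ the label $\pi(y)$ with probability at least $1-2\delta$.*

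*Proof.* Let $g$ consist of identity layers followed by the matrix with columns $x_{\pi(y)}$. The shadow $x=D\,r(\alpha'R^\rho(e_y))$ is within $\epsilon$ of $Dx_{\pi(y)}$ and has norm at most 2. So $\alpha F(x)$ is within $3\epsilon$ of $f(Dx_{\pi(y)})$. ∎

These twins have the same shape and the same law on any $s$ layers, and they approximate the same classifier. For the identity permutation, the net recovers labels from their shadows. For a permutation without fixed points, every label generates a picture of another class.

## 4 The least depth of a twin

**Theorem 4.1.** *Let $s\ge2$.*

*(a) For every normalized two-layer net $f$ of width $d$ with scalar output, there are an $s$-wise Gaussian net of depth $s+2$ and width $\mathrm{poly}(s,d,1/\epsilon,1/\delta)$, and $\alpha>0$, such that $\alpha F\approx_\epsilon f$ with probability at least $1-\delta$.*

*(b) Fix a shape of depth at most $s+1$ and width $n$. Suppose that each parity on $\{\pm1\}^{d-1}\times\{1\}$ is approximated within $1/2$ in $L^2$, with probability at least $1/2$, by a multiple of some $s$-wise Gaussian net of this shape. Then $n\ge\frac3{16}2^d$.*

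Each parity is a two-layer net with width and weights $O(d)$. So at polynomial width, an $L$-layer net can represent all two-layer classifiers while being $(L-2)$-wise Gaussian, but not while being $(L-1)$-wise Gaussian. Part (b) is the standard dimension argument for kernels; see Kamath et al. (2020).

*Proof.* (a) Write $f(x)=\sum_{i\le d}c_i\,r(\langle w_i,x\rangle)$. Draw a Gaussian output layer $v\in\mathbb R^k$ with $k=\lceil C(d+\log(1/\delta))\rceil$. With probability at least $1-\delta/2$, we have $\|v\|\le2\sqrt k$, and $v$ has $d$ entries above 1 and $d$ entries below $-1$.

On this event, choose distinct indices $j_i$ with $|v_{j_i}|\ge1$ and $c_i/v_{j_i}\ge0$. Let row $j_i$ of $A$ be $(c_i/v_{j_i})w_i^T$, and let the other rows vanish. Then $\|A\|\le1$ and $v^Tr(Ax)=f(x)$. Off the event put $A=0$. Below $v$, place a block for $(A,0)$ with accuracy $\epsilon/2\sqrt k$ and failure probability $\delta/2$. Given $v$, any $s$ layers of the block are independent and Gaussian, so the whole net is $s$-wise Gaussian.

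(b) The output lies in the span $\mathcal V$ of the at most $n$ functions feeding the last layer. The law of $\mathcal V$ is the same for every parity $\chi$. The assumption gives $\mathbb E\|\mathrm{proj}_{\mathcal V}\chi\|^2\ge3/8$. Sum over the $2^{d-1}$ orthonormal parities; the total is at most $n$. ∎

## 5 Conclusions

Exact Gaussianity of any $s$ layers is compatible with every forward computation and every reverse computation, at polynomial cost. So the random-like nets hypothesis, as tested on parts of a net, is no obstacle to a net being useful. For the same reason it cannot by itself explain reversibility. ALM's direct round-trip experiments involve all layers, and our results do not affect them.

These are existence theorems. We do not claim that training finds such nets, and the degree of the polynomial in Theorem 3.1 is large. It remains open whether depth $s+O(\ell)$ suffices, and whether dropout forces width exponential in $s$.

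# Appendix

## A Complete proofs for two-way simulation

Call a quantity *negligible* if its size is at most $N^Cn^{-c}$. Call an event *overwhelming* if it fails with probability at most $\exp(-n^c)$. Here $C,c$ do not depend on $C_0$, which is chosen last. Put $\iota=Nn^{-1/4}$.

Let $\nu$ be the law (2) with $\beta$ replaced by 0, so that all layers are independent. Each planted matrix in (2) has squared Frobenius norm at most $N^{16}$. Hence $\mathbb E_\nu(dP_0/d\nu)^2\le e^{2N^{16}}$. By Cauchy–Schwarz, an event that is overwhelming under $\nu$ is overwhelming under $P_0$.

Write $\phi_0=x$ and $\phi_j=\sqrt{2/n}\,r(W_j\phi_{j-1})$ for $j\le s$.

### A.1 Auxiliary lemmas on frames

Note that $\kappa'(z)=1-\arccos(z)/\pi$ lies in $[0,1]$ and is $\frac12$-Hölder, and that $\kappa''(z)=1/(\pi\sqrt{1-z^2})$.

**Lemma A.1.** *Let $M,M'$ be Gaussian matrices with $n$ rows and at most $d+1$ columns. Suppose their pairs of rows are i.i.d. and jointly Gaussian, with cross-covariance $\Gamma$. With overwhelming probability, $\|X(M)^TX(M)-I\|$ and $\|\Phi(M)-X(M)\|$ are $O(\iota)$, and likewise for $M'$. Moreover $\Gamma^+=\Phi(M)^T\Phi(M')$ satisfies, up to errors $O(\iota)$ and for $i,k\ge1$,*
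$$\Gamma^+_{00}=\kappa,\qquad\Gamma^+_{i0}=\kappa'\Gamma_{i0},\qquad\Gamma^+_{0k}=\kappa'\Gamma_{0k},\qquad\Gamma^+_{ik}=\kappa'\Gamma_{ik}+\kappa''\Gamma_{i0}\Gamma_{0k}.\tag{3}$$
*Here $\kappa,\kappa',\kappa''$ are evaluated at $\Gamma_{00}$, and the last term is read as 0 if $|\Gamma_{00}|=1$. Also*
$$|\kappa''\Gamma_{i0}\Gamma_{0k}|\le|\Gamma_{0k}|\le\sqrt{1-\Gamma_{00}^2}.\tag{4}$$

*Proof.* For a pair of rows $(u,v)$,
$$\mathbb E\,X(M)^TX(M')=2\,\mathbb E[\mathbf 1_{u_0>0}\mathbf 1_{v_0>0}\,uv^T].$$
The $00$ entry is the ReLU kernel $\kappa$. For $i,k\ge1$, the variable $u_i$ is independent of $u_0$, and $v_k$ is independent of $v_0$. Gaussian integration by parts gives the other entries of (3), since $2\Pr[u_0,v_0>0]=\kappa'$ and twice the density of $(u_0,v_0)$ at the origin is $\kappa''$. Taking $M'=M$ gives $\mathbb EX^TX=I$.

By Bernstein's inequality, all entries are within $n^{-1/4}$ of their means with overwhelming probability. The claims about $\Phi$ follow. Finally, $\|\Gamma\|\le1$ bounds both $|\Gamma_{i0}|$ and $|\Gamma_{0k}|$ by $\sqrt{1-\Gamma_{00}^2}$, which gives (4). ∎

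**Lemma A.2.** *For $s\ge2$, we have $\lambda\ge N^{-3}$ and $\lambda\ge\frac87\,2^{-s}$.*

*Proof.* Write $\kappa^{\circ j}(0)=\cos\theta_j$, so that $\theta_0=\pi/2$ and the angles decrease. Then
$$(\theta_j-\theta_{j+1})\sin\theta_j\ge\cos\theta_{j+1}-\cos\theta_j=(\sin\theta_j-\theta_j\cos\theta_j)/\pi.$$
Since $\theta\cot\theta\le1-\theta^2/3$, we get $1/\theta_{j+1}\ge1/\theta_j+1/(3\pi)$, and so $\theta_j\le3\pi/(j+6)$. Therefore
$$\lambda=\prod_{j=0}^{s-1}\Big(1-\frac{\theta_j}\pi\Big)\ge\prod_{j=0}^{s-1}\frac{j+3}{j+6}=\frac{60}{(s+3)(s+4)(s+5)}.$$
Every factor is at least $1/2$, and the second is at least $4/7$. ∎

**Lemma A.3.** *Under $\nu$, each of the following is overwhelming.*

*(a) For a fixed unit $x$, all $\|\phi_j\|$ lie in $[\frac12,2]$, and $V^T\phi_s-\lambda x/\sqrt2$ is negligible.*

*(b) If $\tilde V$ is computed from an independent copy of $G$ and the same $W_2,\dots,W_s$, then $V^T\tilde V$ is negligible.*

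*Proof.* (a) Apply Lemma A.1 first to $(G,W_1x)$, whose cross-covariance is $(0,x/\sqrt2)$. Then apply it to $(W_jU_{j-1},W_j\phi_{j-1}/\|\phi_{j-1}\|)$, conditionally on the lower layers. The norm of $\phi_j$ changes by a factor $1+O(\iota)$ per layer. As $\kappa$ is 1-Lipschitz, $\Gamma_{00}$ stays within $O(s\iota)$ of $\kappa^{\circ j}(0)$. So the product of the factors $\kappa'$ in (3) is within $O(s\sqrt{s\iota})$ of $\lambda$. The additive errors total $O(s\iota)$ per entry.

(b) Iterate (3) from $\Gamma=0$. The entries $\Gamma_{0k}$ with $k\ge1$ remain $O(s\iota)$. By (4), the entries $\Gamma_{ik}$ with $i,k\ge1$ remain $O(s^2\iota)$. ∎

### A.2 Proof of Lemma 2.4

The construction is symmetric under reversal, so we treat the forward pass. Fix a unit $x$. By (2),
$$\sqrt2\,W_{s+1}\phi_s=\beta A_0V^T\phi_s+Z^T\phi_s+(G'^\circ)^T\phi_s.\tag{5}$$
By Lemma A.3(a), the first term is $\beta\lambda A_0x/\sqrt2+O(1)$ with overwhelming probability. The matrix $Z$ is independent of $\phi_s$, so the second term has norm at most $N^2$ except with probability $e^{-cN^3}$. The third term is the interference from the reverse planting, which we now compute.

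Condition on $G'_s=G'$ and on $G'_{j-1}=W_j^TU'_j$ for $j=s,\dots,2$. These are Gaussian matrices, and $U'_j=\Phi(G'_j)$. Except with probability $O(Ne^{-N})$, every $M=G'_j$ satisfies
$$\|M\|\le2\sqrt n,\qquad\max_i\|M_i\|\le N,\qquad\|M^T\mathbf 1\|\le N\sqrt n,\qquad\|X(M)^TX(M)-I\|=O(\iota),\tag{6}$$
where $M_i$ is row $i$. This event does not depend on $x$. On it, the rows of $U'_j$ have norm at most $2N/\sqrt n$.

Put $t_0=(0,\beta B_0^Tx/\sqrt2)$ and $t_j=(G'_j)^T\phi_j$. The conditioning reveals only $(U'_j)^TW_j$, and leaves the rest of $W_j$ fresh. So, given also $\phi_0,\dots,\phi_{j-1}$,
$$W_j\phi_{j-1}\overset d=U'_jt_{j-1}+\sigma\,\Pi_j\zeta,\qquad\sigma=\|\phi_{j-1}\|,\quad\zeta\sim\mathcal N(0,I_n).$$
Here $\Pi_j=I-U'_j(U'_j)^T$ for $j\ge2$, and $\Pi_1=I$ by (2).

Suppose $\sigma\in[\frac12,2]$ and $\|t_{j-1}\|\le N^8$. Coordinate $i$ of this vector has mean $m_i=O(N^9/\sqrt n)$ and standard deviation $\sigma+O(N^2/n)$. Its rectification therefore has mean
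$$\sigma/\sqrt{2\pi}+m_i/2+O(N^{18}/n).$$
Also $\sqrt{2/n}\,(G'_j)^TU'_j=(X^TX)^{1/2}=I+O(\iota)$, where $X=X(G'_j)$. By (6), the conditional mean of $t_j$ is thus $t_{j-1}/2+O(N)$.

Each coordinate of $t_j$ is a 6-Lipschitz function of $\zeta$. Hence, except with probability $e^{-cN^3}$,
$$t_j=t_{j-1}/2+O(N^2).$$
This preserves the bound $\|t_j\|\le N^8$, and induction gives $t_s=2^{-s}t_0+O(N^2)$. Substituting in (5),
$$\alpha F(x)=\frac2{\beta\lambda}W_{s+1}\phi_s=(A_0+\vartheta B_0^T)x+O\Big(\frac{N^2}{\beta\lambda}\Big)=Ax+O(N^{-2}).$$

Take a union bound over a $(5^{-s}/n)$-net of the unit sphere, which has $e^{O(N^2)}$ points. With overwhelming probability all $\|W_j\|\le3\sqrt n$, and then $x\mapsto W_{s+1}\phi_s$ is $3\sqrt n\,5^s$-Lipschitz. So the estimate extends to the sphere, and by homogeneity to all $x$. ∎

### A.3 Proof of Lemma 2.5

Let $E_j$ integrate out coordinate $j$ of a product probability space. A density $p$ leaves all proper marginals unchanged exactly when $E_jp=1$ for every $j$. The next lemma repairs a signed solution of these equations.

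**Lemma A.4** (Rounding). *Let $q$ be integrable on a product of $m$ probability spaces, with $E_jq=0$ for all $j$. For $K\ge1$ and $\eta\in(0,1)$, put*
$$\xi=\frac{\eta}{2\cdot6^mK},\qquad w=\mathbf 1_{q<-1-\eta}+|q|\mathbf 1_{|q|>K}.$$
*If $\mathbb Ew\le\xi^{m+1}$, then some $q^*\ge-1-2\eta$ satisfies $E_jq^*=0$ for all $j$ and $\mathbb E|q^*-q|\le2\eta$.*

*Proof.* Call a partial tuple $\omega_S$ *heavy* if $\mathbb E[w\mid\omega_S]>\xi^{m+1-|S|}$. Call $\omega$ *clean* if none of its subtuples is heavy. The empty tuple is not heavy. By Markov's inequality, adding fresh coordinates to a tuple that is not heavy makes it heavy with probability at most $\xi$. So $\omega$ is unclean with probability at most $2^m\xi$.

Let $\omega'$ be an independent sample. Let $\omega^T$ take its coordinates in $T$ from $\omega'$ and the others from $\omega$. Let $\chi$ indicate that all $2^m$ hybrids $\omega^T$ are clean. For clean $\omega$ we have $\Pr_{\omega'}[\chi=0]\le3^m\xi$, since the hybrids have $3^m$ subtuples in all. Define
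$$q^*(\omega)=\mathbb E_{\omega'}\Big[\chi\sum_{T\subseteq[m]}(-1)^{|T|}q(\omega^T)\Big].$$
Exchanging $\omega_j$ and $\omega'_j$ preserves $\chi$ and negates the sum. Hence $E_jq^*=0$.

If $\omega$ is unclean, then $q^*(\omega)=0$. If it is clean, then $w(\omega)\le\xi$, so $q(\omega)\ge-1-\eta$. Without $\chi$, the expectation above equals $q(\omega)$. Using $|q|\le K+w$, for clean $\omega$ we get
$$|q^*(\omega)-q(\omega)|\le2^m(3^m\xi K+\xi)\le\eta.$$
This gives the lower bound on $q^*$, and $\mathbb E|q^*-q|\le\eta+2^m\xi K+\mathbb Ew\le2\eta$. ∎

We now prove Lemma 2.5, with $m=s+1$. Add independent Gaussian matrices $H_2,\dots,H_s\in\mathbb R^{n\times(1+d)}$, and group the variables as
$$\omega_1=(G,Y'),\qquad\omega_j=(W_j,H_j)\ \ (2\le j\le s),\qquad\omega_m=(G',Y).$$
Under $\nu$ the groups are independent. Layer $j$ is a function of $\omega_j$ alone.

**Step 1: Decoupling the two frames.** Put
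$$\hat W_j=W_j(I-U_{j-1}U_{j-1}^T)+H_jU_{j-1}^T.$$
Under $\nu$, this is a Gaussian matrix independent of the pair $(W_jU_{j-1},(\omega_i)_{i\ne j})$. Define $\hat U_s=\Phi(G')$, $\hat U_{j-1}=\Phi(\hat W_j^T\hat U_j)$ and $\hat V=\hat U_1^\circ$. Let $P_1$ be the law (2) with $\hat V$ in place of $V'$. We claim that $P_1$ is within $O(N^{-2})$ of $P_0$.

The pair $(\hat U_j,U'_j)$ is a function of $W_jU_{j-1}$ and $\omega_{>j}$, so it is independent of $\hat W_j$. Lemma A.1 therefore applies to $\hat W_j^T\hat U_j$ and $M=\hat W_j^TU'_j$. The true argument of $U'_{j-1}$ is
$$W_j^TU'_j=M+\Delta,\qquad\Delta=U_{j-1}(W_jU_{j-1}-H_j)^TU'_j.$$
The frame $U'_j$ is independent of $(W_j,H_j,U_{j-1})$. So $\Delta$ is an isometry times a $(d+1)\times(d+1)$ matrix of i.i.d. $\mathcal N(0,2)$ entries.

Except with probability $O(e^{-N})$, we have $\|\Delta\|_F\le N^2$, all rows of $M$ and $M+\Delta$ have norm at most $N$, and at most $n^{2/3}$ rows have $|M_{i0}|\le n^{-1/3}$. Then only $O(N^4n^{2/3})$ rows change sign in column 0. Hence $\|X(M+\Delta)-X(M)\|_F=O(\iota')$, where $\iota'=N^3n^{-1/6}$.

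It follows that $\Gamma=\hat U_j^TU'_j$ obeys (3) as $j$ decreases, starting from $I$, with error $O(\iota')$ per step. So $1-\Gamma_{00}=O(s\iota')$ throughout. By (4) and the Hölder bound on $\kappa'$, also $1-\Gamma_{ii}=O(s\sqrt{s\iota'})$. Thus $\|\hat V-V'\|_F$ is negligible with probability $1-O(Ne^{-N})$. Given all variables except $Y,Y'$, the laws $P_0$ and $P_1$ are Gaussians with identity covariance, and their means differ by at most $8\beta\|\hat V-V'\|_F$. The claim follows.

**Step 2: An exact signed solution.** The density of $P_1$ with respect to $\nu$ is $p=\Lambda\hat\Lambda$, where
$$\Lambda=e^{\langle Y,\mu\rangle-\|\mu\|_F^2/2},\quad\mu=\beta VA_0^T,\qquad\hat\Lambda=e^{\langle Y',\hat\mu\rangle-\|\hat\mu\|_F^2/2},\quad\hat\mu=\beta\hat VB_0^T.$$
Put $a_j=E_j\Lambda$ and $b_j=E_j\hat\Lambda$. We claim that $a_j$ depends only on $\omega_{>j}$, that $b_j$ depends only on $\omega_{<j}$, and that $E_jp=a_jb_j$.

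For $j=1$, integrate $Y'$ first; this gives the claim with $b_1=1$. For $j=m$, integrate $Y$ first; this gives it with $a_m=1$. Otherwise fix all groups but $\omega_j$. By Step 1, $W_jU_{j-1}$ and $\hat W_j^T\hat U_j$ are independent Gaussian matrices, whatever the fixed values are. Now $\Lambda$ is a function of the first and $\omega_{>j}$, while $\hat\Lambda$ is a function of the second and $\omega_{<j}$. This proves the claim.

The operators $E_i$ commute, so $E_ia_j=a_{\max(i,j)}$ and $E_ib_j=b_{\min(i,j)}$. Define
$$\bar p=\sum_{j=1}^ma_jb_j-\sum_{j=1}^{m-1}a_{j+1}b_j,\qquad q=p-\bar p.$$
In each product, the two factors depend on disjoint coordinates. After applying $E_i$, the term $a_jb_j$ cancels $a_{j+1}b_j$ when $j<i$, and it cancels $a_jb_{j-1}$ when $j>i$. Thus $E_i\bar p=a_ib_i$, and $E_iq=0$. The correction has only $2m-1$ terms, in place of the $2^m-1$ terms of general inclusion–exclusion. This is what keeps the width polynomial.

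**Step 3: The correction is nearly constant.** Let $k=2N^{20}$. Let $\mu_1,\dots,\mu_k$ come from independent copies of $G$ and common middle layers, and put $z_{ii'}=e^{\langle\mu_i,\mu_{i'}\rangle}-1$. Integrating over $Y$ gives
$$\mathbb E(a_1-1)^k=\mathbb E\sum_{I\subseteq[k]}(-1)^{k-|I|}\prod_{\substack{i<i'\\ i,i'\in I}}(1+z_{ii'})=\mathbb E\sum_{\mathcal G}\prod_{\{i,i'\}\in\mathcal G}z_{ii'}.$$
Here $\mathcal G$ ranges over graphs on $[k]$ with no isolated vertex, and each has at least $k/2$ edges.

By Lemma A.3(b), with overwhelming probability all $|z_{ii'}|$ are at most some negligible $\tau$. The sum is then at most $2(k^2\tau)^{k/2}$ in absolute value. It is always at most $2^ke^{k^2N^{16}}$. So $\|a_1-1\|_{L^k}$ is negligible.

The same argument applies to $b_m$, because the $\hat W_j$ are independent Gaussian matrices, independent of $(G',Y')$. By Jensen's inequality the bound extends to all $a_j=E_ja_1$ and $b_j=E_jb_m$. By Cauchy–Schwarz, $\|\bar p-1\|_{L^{k/2}}$ is negligible.

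**Step 4: Rounding.** Take $\eta=N^{-2}$ and $K=e^{N^{18}}$, so that $\xi^{m+1}\ge K^{-2N}$. Step 3 and Markov's inequality give
$$\nu(q<-1-\eta)\le\nu(\bar p>1+\eta)\le e^{-N^{20}}.$$
For $t=3N$, integrating over $Y,Y'$ gives $\mathbb Ep^t\le e^{t^2N^{16}}=K^9$. Hence $\mathbb E|q|^t\le K^{10}$, and $\mathbb E|q|\mathbf 1_{|q|>K}\le K^{11-3N}$. So Lemma A.4 applies.

The function $p^*=1+q^*/(1+2\eta)$ is nonnegative and satisfies $E_jp^*=1$ for all $j$. It is therefore the density of a law $P^*$ under which the net is $s$-wise Gaussian. Finally,
$$\|p^*-p\|_{L^1}\le\|1-\bar p\|_{L^1}+2\eta+2\eta\|q\|_{L^1}=O(N^{-2}).$$
Together with Step 1, this proves the lemma. ∎

## B Complete proofs for dropout robustness

**Lemma B.1.** *Let $n\ge3$, let $u,v\in\mathbb R^n$ be unit vectors, and let $\tau\in(0,1)$. Let $O$ be Haar orthogonal, $D$ an independent mask, and $S=(G^TG)^{1/2}$ for a Gaussian $n\times n$ matrix $G$. There is $\gamma=\gamma(n)\in[\frac12,1]$ such that each of*
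$$\big|\langle Ou,D\,r(Ov)\rangle-\tfrac\rho2\langle u,v\rangle\big|\le\tau,\qquad\big|\langle u,Sv\rangle/\sqrt n-\gamma\langle u,v\rangle\big|\le\tau$$
*fails with probability at most $Ce^{-cn\tau^2}$.*

*Proof.* Use the symmetry $O\mapsto-O$ and the identity $r(z)-r(-z)=z$. Given $D$, the first inner product has mean $\frac12u^T\mathbb E[O^TDO]v=\frac{\operatorname{tr}D}{2n}\langle u,v\rangle$. It is 2-Lipschitz in $O$, and its law is unchanged if $O$ is Haar on $SO(n)$. Apply concentration on $SO(n)$, and Bernstein's inequality to $\operatorname{tr}D$.

By rotation invariance, $\mathbb ES=\gamma\sqrt n\,I$ for some $\gamma$. Since $\mathbb E\operatorname{tr}S^2=n^2$ and $\mathbb E\operatorname{tr}S^4=n^2(2n+1)$, Hölder's inequality gives $1/\sqrt3\le\gamma\le1$. By the Araki–Yamagami inequality, $\langle u,Sv\rangle$ is $\sqrt2$-Lipschitz in $G$. Apply Gaussian concentration. ∎

*Proof of Theorem 2.3.* We have $W_j^T=O_j^T(O_jS_jO_j^T)$ for $2\le j\le s$, and conjugation preserves the law of $S_j$. So the transposed block has the law (1) with $P$ and $Q$ exchanged. It suffices to treat the forward pass for arbitrary isometries $P,Q$.

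Put $\tau=\epsilon(\rho/12)^s/12$. Except with probability $Cse^{-cn\tau^2}$, all $\|S_j\|\le3\sqrt n$, and $S_1/\sqrt n$ and $S_{s+1}/\sqrt n$ are within $\tau$ of $I$. Fix unit $x,y\in\mathbb R^d$ and define
$$u_0=Qy,\quad u_j=O_ju_{j-1},\qquad v_1=\frac{PS_1x}{\sqrt n},\quad h_j=D_j\,r(O_jv_j),\quad v_j=\frac{S_jh_{j-1}}{\sqrt n}\ \ (2\le j\le s).$$
Then $\|h_j\|\le\|v_j\|\le3^j$ and $|\langle u_0,v_1\rangle-y^TAx|\le\tau$.

Reveal $S_1,(O_1,D_1),S_2,(O_2,D_2),\dots$ in order and apply Lemma B.1. Except with probability $Cse^{-cn\tau^2}$,
$$\big|\langle u_j,h_j\rangle-\tfrac\rho2\langle u_{j-1},v_j\rangle\big|\le3^j\tau\quad(1\le j\le s),$$
$$\big|\langle u_{j-1},v_j\rangle-\gamma\langle u_{j-1},h_{j-1}\rangle\big|\le3^{j-1}\tau\quad(2\le j\le s).$$
Since $O_{s+1}^TQy=u_s$, the number $y^TW_{s+1}h_s/\sqrt n$ is within $3^s\tau$ of $\langle u_s,h_s\rangle$. With $\lambda_0=(\rho/2)^s\gamma^{s-1}\ge(\rho/4)^s$, summing the errors gives
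$$\big|y^T\big(n^{-(s+1)/2}F^\rho(x)-\lambda_0Ax\big)\big|\le3^{s+1}\tau.$$

The left side is $(3^{s+1}+1)$-Lipschitz in each of $x$ and $y$. A union bound over $\tau$-nets therefore bounds it by $12\cdot3^s\tau\le\epsilon\lambda_0$ for all unit $x,y$. The failure probability is at most $Cs(3/\tau)^{2d}e^{-cn\tau^2}\le\delta/2$. ∎

Block (1) always computes $A^T$ in reverse. To separate the two directions, we change the target net.

**Lemma B.2** (One-way layers). *Some normalized net of depth $\ell+2$ and width at most $8d$ has forward pass $f/8$ and reverse pass $g/8$.*

*Proof.* Consider the scalar net
$$T_1=\begin{pmatrix}1\\-1\end{pmatrix},\qquad T_2=\begin{pmatrix}1&0\\-1&0\\0&1\\0&-1\end{pmatrix},\qquad T_3=\begin{pmatrix}1&1&-1&-1\end{pmatrix}.$$
Its forward pass is $r(x)-r(-x)=x$. Its reverse pass is zero, because $T_2^T$ annihilates $r(T_3^Th)=(r(h),r(h),r(-h),r(-h))$.

Applying it to each coordinate, $(T_1/\sqrt2,\,T_2/\sqrt2,\,A_1T_3/2,\,A_2,\dots,A_\ell)$ is a normalized net with forward pass $f/4$ and reverse pass 0. Build the same net for $g$ and transpose it. Place the two nets side by side, with shared inputs and outputs. Dividing the first and last matrices by $\sqrt2$ restores normalization. ∎

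*Proof of Theorem 3.2.* Let $(M_1,\dots,M_L)$, with $L=\ell+2$, be the net of Lemma B.2. Put $\epsilon'=\rho^2\epsilon/(40L)$ and $k=\lceil C_\rho\epsilon'^{-2}\log(dL/\delta)\rceil$.

Copy each hidden unit $k$ times, using the isometries $J_i=I\otimes k^{-1/2}\mathbf 1_k$ for $0<i<L$, and put $J_0=I$, $J_L=I$. Note that $r(J_iz)=J_ir(z)$. Concatenate independent blocks (1) for the matrices $J_iM_iJ_{i-1}^T$, with accuracy $\epsilon'$ and failure probability $\delta/4L$ at each of the two ratios $\rho$ and 1. This net is $s$-wise Gaussian and has the stated size. Except with probability $\delta/2$, every mask $D_i$ between blocks satisfies $\|\rho^{-1}J_i^TD_iJ_i-I\|\le\epsilon'$.

Take a unit input $v_0=x$. On input $v_{i-1}$, the rescaled $i$th block outputs $J_iw_i+e_i$, where $w_i=M_iJ_{i-1}^Tv_{i-1}$ and $\|e_i\|\le\epsilon'\|v_{i-1}\|$. The next input, rescaled, is $v_i=\rho^{-1}D_i\,r(J_iw_i+e_i)$. Therefore
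$$\|w_{i+1}-M_{i+1}r(w_i)\|\le\epsilon'\|w_i\|+\|e_i\|/\rho,\qquad\|e_{i+1}\|\le\epsilon'(\|w_i\|+\|e_i\|)/\rho.$$

Let $z_i$ be the preactivations of the target net, so that $\|z_i\|\le1$. Induction gives $\|e_i\|\le3\epsilon'/\rho$ and $\|w_i-z_i\|\le5(i-1)\epsilon'/\rho^2$. The output is thus within $5L\epsilon'/\rho^2=\epsilon/8$ of $f(x)/8$. The reverse pass, and both passes without dropout, are handled identically. ∎

## C Toolbox

Items 1–5 are in Vershynin (2018). Item 6 is due to Araki and Yamagami (1981).

1. A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/K^2}$.
2. For Haar measure on $SO(n)$ and the Frobenius metric, the corresponding bound is $2e^{-cnt^2/K^2}$.
3. For $k\le n$, all singular values of an $n\times k$ Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $Ce^{-ct^2}$.
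4. (Bernstein) An average of $n$ i.i.d. variables with subexponential norm $O(1)$ deviates from its mean by more than $t\le1$ with probability at most $2e^{-cnt^2}$.
5. For $t\le1$, the unit sphere in $\mathbb R^d$ has a $t$-net with at most $(3/t)^d$ points.
6. $\|(X^TX)^{1/2}-(Y^TY)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F$ for square matrices $X,Y$.
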